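\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\Sch}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Long-delay limits of linearizable switching diffusions with delayed
switching and countable state space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work is concerned with switching diffusions in $\R^n$ that have countably
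many regimes and whose switching rates at time $t$ depend on $X(t-r)$. The
coefficients are Lipschitz and linearizable at infinity. The rates are bounded,
continuous, and convergent at infinity. One regime, entered at a rate bounded
below, has noise that is nondegenerate up to infinity. If the Lyapunov exponent
$\lambda_0$ of the linearization is negative, there is a unique stationary
solution for every large delay $r$. We determine its behavior on the exponential
scale as $r\to\infty$, in terms of a sequence of Lyapunov exponents
$\lambda_0,\lambda_1,\dots$ of systems without delay. If all of them are
negative, then $(2r)^{-1}\ln(1+|X(rt)|^2)$ tends to zero. If
$\lambda_0,\dots,\lambda_{k-1}<0<\lambda_k$, it converges to an explicit sawtooth
wave with height $\lambda_k$, period $k+1+\lambda_k/|\lambda_0|$, and uniform
phase. Only the borderline case $\lambda_k=0$ is left out, and every $k\ge1$
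occurs. Neither small noise nor monotonicity is required. For a class of
symmetric scalar systems with monotone feedback, we also show that $\lambda_1<0$
gives a moment bound that is uniform in large delays.
\end{abstract}

\section{Introduction}\label{sec:int}

Communication networks, controlled plants, and interacting populations often
combine continuous dynamics with abrupt changes of operating mode. The change of
mode is frequently decided from old information. A natural model is a switching
diffusion $(X(t),\alpha(t))$ in which the regime $\alpha(t)$ selects the
coefficients of $X(t)$ and jumps at rates that depend on the past of $X$.

Recurrence under memoryless switching is treated in \cite{YZ} for finitely many
regimes and in \cite{Sh} for countably many. Nguyen and Yin developed the
past-dependent theory in \cite{NY1,NY2}. In \cite{NY3} they gave a condition on
the coefficients for positive recurrence, or weak stability, of systems that are
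linearizable at infinity. Their condition does not contain the length $r$ of the
memory. One of their motivations was that long-run costs are computed from the
invariant measure, and for this purpose one must know where that measure puts its
mass. Their theorem, like the existence theorems for stochastic delay equations
in \cite{BS,BGV}, concerns a fixed delay. Does a system that is weakly stable for
every delay remain of moderate size when the delay is long?

This paper answers the question on the exponential scale, for rates of the form
$Q(X(t-r))$. We assume linearizability and a uniform nondegeneracy in one regime
(Assumptions \ref{a1}--\ref{a3}). The answer is given by the following cascade.
When the delayed state is very large, $\ln|X|$ decreases at a rate
$|\lambda_0|$ and $X$ settles into a stationary process. One delay later this
process drives the switching, which produces a new Lyapunov exponent $\lambda_1$.
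If $\lambda_1<0$, a second stationary process appears and produces an exponent
$\lambda_2$, and so on. None of these numbers involves $r$. Theorem
\ref{thm:main} gives the following alternative for the stationary solution.
\begin{itemize}
\item If every $\lambda_j$ is negative, then $1+|X|=e^{o(r)}$ in probability.
\item If $\lambda_0,\dots,\lambda_{k-1}<0<\lambda_k$, then $X$ performs relaxation
oscillations of amplitude $e^{(\lambda_k+o(1))r}$, with an explicit limiting
shape.
\end{itemize}
The case $\lambda_k=0$ is not treated. In the first case we do not claim
tightness in general. We prove it under a stronger condition, which reduces to
$\lambda_1<0$ for a class of symmetric scalar systems with monotone feedback.

Oscillations caused by long delays are classical for deterministic scalar
equations with negative feedback; see \cite{MN}, and \cite{LW} for equations with
reflection. Counting zeros and proving that rapid oscillations are unstable are
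familiar steps for delayed relay systems \cite{FFS}. The view of a long-delay
system as a sequence of layers comes from physics \cite{GP}, and a two-state
chain with delayed rates was analyzed in \cite{TP}. The closest result for
switching diffusions that we know is \cite{DHNY}. There the noise is small, the
switching is fast, and the invariant measures converge to a limit cycle of an
averaged differential equation.

In our problem there is no closed limiting equation. At positions in the delay
interval where $X$ has never been large, we have no description of its
statistics. The rules that can be derived are satisfied by the zero function and
by infinitely many periodic functions, and the main task is to show that the
invariant measure selects one of them. To do so, we plant one short excursion and
repair the noise after it, so that the rest of the trajectory cannot react. The
excursion then spreads over the delay interval. The method borrows fluid limits
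\cite{Dai}, splitting \cite{AN,Nu}, finite-energy modifications as used in
percolation \cite{BK}, and the comparison of entrance and exit probabilities from
\cite{FW}.

Section \ref{sec:for} sets up the model. Section \ref{sec:main} states and proves
the limit theorem. Section \ref{sec:stab} deals with weak stabilization that is
uniform in the delay. Section \ref{sec:ex} contains examples, and Section
\ref{sec:rem} lists some open questions. The auxiliary lemmas are proved in an
appendix.

\section{Formulation and an Example}\label{sec:for}

Let $\M$ be $\{1,2,\dots\}$ or an initial segment of it, and let $W$ be a
$d$-dimensional Brownian motion. For a delay $r\ge1$, consider the process
$Z=(X,\alpha)$ in $\R^n\times\M$ given by
\begin{gather}
dX(t)=b(X(t),\alpha(t))\,dt+\sigma(X(t),\alpha(t))\,dW(t),\label{sde}\\
\PP\{\alpha(t+h)=j\mid\alpha(t)=i,\ \F_t\}=q_{ij}(X(t-r))h+o(h),\quad j\ne i.
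\label{rates}
\end{gather}
Here $Q(x)=(q_{ij}(x))$ is a conservative generator for each $x$, and $\F_t$ is
the history up to time $t$. This is the form of past dependence in
\cite[Example 5.3]{NY3}. The pair formed by the segment $X_t=X(t+\cdot)$ in
$C([-r,0],\R^n)$ and $\alpha(t)$ is a Markov process.

We also need the system with an external input. Let
$\overline\R{}^n=\R^n\cup\{\infty\}$ be the one-point compactification, to which
$Q$ will be assumed to extend. Let $\W=C([0,\infty),\overline\R{}^n)$, with
locally uniform convergence, and put $\theta_tw=w(t+\cdot)$. For $w\in\W$ and
$z=(x,i)$, let $\PP^w_z$ be the law under which $Z(0)=z$, $\alpha$ is a Markov
chain with generator $Q(w(t))$ independent of $W$, and $X$ solves \eqref{sde}.
The delay system is determined step by step by the following property:
\begin{equation}\label{steps}
\text{given $\F_t$, the law of $\theta_tZ$ on $[0,r]$ is }
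\PP^{w}_{Z(t)}\text{ with }w=\theta_{t-r}X .
\end{equation}
Total variation distance is written $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$. The
letters $c$, $C$, and $C_T$ denote positive constants that may change from line
to line.

\begin{exm}\label{ex:onoff}
Consider the scalar plant
\[
dX=b(\alpha)X\,dt+X\,dW_1+dW_2,\qquad b(1)=\tfrac12-u,\quad b(2)=\tfrac12+v,
\]
where $u,v>0$. A stabilizing feedback is on in regime $1$ and off in regime $2$.
At the times of a unit Poisson process, a supervisor reads $x=X(t-r)$ and selects
regime $2$ with probability $p_2(x)=1/(2+2x^2)$. Thus $q_{12}=p_2$ and
$q_{21}=1-p_2$. A state that stays large is eventually damped, whatever $u$, $v$,
and $r$ are. We will see that the line $v=u+1$ nevertheless separates two very
different stationary behaviors.
\end{exm}

\section{The Long-Delay Limit}\label{sec:main}

The following assumptions are in force throughout.

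\begin{asp}\label{a1}
The functions $b(\cdot,i)$ and $\sigma(\cdot,i)$ are Lipschitz uniformly in $i$,
and their values at $0$ are bounded in $i$. There are $n\times n$ matrices
$b(i),\sigma_1(i),\dots,\sigma_d(i)$ such that, as $|x|\to\infty$,
\[
\sup_{i}\big(|b(x,i)-b(i)x|+|\sigma(x,i)-(\sigma_1(i)x,\dots,\sigma_d(i)x)|\big)
=o(|x|).
\]
\end{asp}

\begin{asp}\label{a2}
In the norm $\|Q\|=\sup_i\sum_j|q_{ij}|$, the map $x\mapsto Q(x)$ is bounded and
has a continuous extension to $\overline\R{}^n$.
\end{asp}

\begin{asp}\label{a3}
There is $\kappa>0$ such that $\sigma\sigma^\top(x,1)\ge\kappa(1+|x|^2)I$ and
$q_{i1}(x)\ge\kappa$ for all $x$ and all $i\ne1$.
\end{asp}

\begin{rem}
Assumptions \ref{a1} and \ref{a2} express linearizability in the sense of
\cite{NY3}. Assumption \ref{a3} asks for more uniformity than is required there.
It places no ellipticity condition on the regimes $i\neq1$.
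\end{rem}

Put $V(x)=\frac12\ln(1+|x|^2)$. By It\^o's formula, the drift and the diffusion
coefficient of $V(X(t))$ are bounded by an integer $C_0\ge1$ in all regimes. Under
$\PP^w_z$, let $\bar X$ solve the linearized equation
\[
d\bar X=b(\alpha)\bar X\,dt+\sum_{l=1}^d\sigma_l(\alpha)\bar X\,dW_l,
\qquad \bar X(0)=x .
\]
Fix a unit vector $e_1$ and set $G_T(w)=\E^w_{(e_1,1)}\ln|\bar X(T)|$. Lemmas
\ref{lm:G}--\ref{lm:fluid} are proved in the appendix.

\begin{lm}\label{lm:G}
Each $G_T$ is continuous, and $|G_T|\le CT$. There are constants $C_1$ and $R_T$,
with $C_1$ independent of $T$, such that for all $w$ and $S,T>0$,
\begin{gather}
|G_{T+S}(w)-G_T(w)-G_S(\theta_Tw)|\le C_1,\label{add}\\
|\E^w_zV(X(T))-V(x)-G_T(w)|\le C_1\quad\text{if }|x|\ge R_T.\label{lin}
\end{gather}
\end{lm}

Let $\pi$ be a stationary law on $\W$. By \eqref{add}, the Lyapunov exponent
\begin{equation}\label{lam}
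\lambda(\pi)=\lim_{T\to\infty}\frac1T\int G_T\,d\pi
\quad\text{exists, and}\quad
\Big|\int G_T\,d\pi-T\lambda(\pi)\Big|\le C_1 .
\end{equation}
If $\pi$ is mixing, then \eqref{add} and the ergodic theorem also give
$G_T/T\to\lambda(\pi)$ in $L^1(\pi)$. Define
\begin{align*}
\beta_{H,L}(w)&=\sup\big\{\|\PP^w_z(Z(L)\in\cdot)-\PP^w_{z'}(Z(L)\in\cdot)\|:
V(x),V(x')\le H\big\},\\
\underline G_L(w)&=\inf_z\big(\E^w_zV(X(L))-V(x)\big).
\end{align*}

\begin{lm}\label{lm:resp}
Let $\pi$ be stationary and mixing.
\begin{enumerate}
\item[(i)] If $\lambda(\pi)<0$, then $\int\beta_{H,L}\,d\pi\to0$ as $L\to\infty$,
for each $H$. The law of $\theta_LX$ under $\int\PP^w_z\,\pi(dw)$ converges in
total variation to a stationary mixing law $\RR\pi$ that does not depend on $z$.
\item[(ii)] If $\lambda(\pi)>0$, then $\int\underline G_L\,d\pi>0$ for some
integer $L$.
\end{enumerate}
\end{lm}

\begin{defn}
Let $\pi_0$ be the point mass at $w\equiv\infty$. Given $\pi_j$, put
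$\lambda_j=\lambda(\pi_j)$. If $\lambda_j<0$, put $\pi_{j+1}=\RR\pi_j$, and
otherwise stop. We call $\lambda_0,\lambda_1,\dots$ the \emph{cascade exponents}.
\end{defn}

Thus $\pi_j$ is the stationary output of $j$ copies of the system connected in
series. The first copy switches with generator $Q(\infty)$, and each later copy
takes its rates from the present state of the preceding one.

\begin{lm}\label{lm:inv}
Suppose $\lambda_0<0$. There are $r_0,p,C_2>0$ such that, for $r\ge r_0$, the
process $(X_t,\alpha(t))$ has a unique invariant probability measure $\mu_r$. Its
transition probabilities converge to $\mu_r$ in total variation, and
$\E_{\mu_r}e^{pV(X(0))}\le e^{C_2r}$.
\end{lm}

For the rest of this section $Z$ is started from $\mu_r$, and
\[
Y^r(t)=\frac1rV(X(rt)),\qquad t\ge0 .
\]

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and that $\lambda_0<0$.
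\begin{enumerate}
\item[(a)] If $\lambda_j<0$ for all $j$, then $Y^r\to0$ locally uniformly in
probability as $r\to\infty$.
\item[(b)] Suppose $\lambda_0,\dots,\lambda_{k-1}<0<\lambda_k$. Let
$\tau=k+1+\lambda_k/|\lambda_0|$, and let $y_*$ be the $\tau$-periodic function
with
\[
y_*(t)=\lambda_kt\ \ (0\le t\le1),\qquad
y_*(t)=\big(\lambda_k+\lambda_0(t-1)\big)^+\ \ (1\le t\le\tau).
\]
For all $S,\delta>0$ there is $c>0$ such that, for large $r$,
\begin{equation}\label{conc}
\PP\Big\{\min_s\max_{0\le t\le S}|Y^r(t)-y_*(t+s)|\ge\delta\Big\}\le e^{-cr}.
\end{equation}
Moreover, $Y^r$ converges in law to $y_*(\cdot+\Theta)$, with $\Theta$ uniform on
$[0,\tau]$. In particular, the law of $r^{-1}\ln(1+|X(0)|)$ converges to
\[
\frac k\tau\,\delta_0+\Big(1-\frac k\tau\Big)\mathrm{Uniform}[0,\lambda_k].
\]
\end{enumerate}
\end{thm}

\begin{rem}
The sum that is required to be negative in \cite[Theorem 3.1]{NY3} is an upper
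bound for $\lambda_0$. That criterion therefore controls only the first term of
the cascade. Example \ref{ex:k} shows that the first positive term can occur at
any position.
\end{rem}

\subsection{Modifying the noise}

A \emph{cell} of level $l\in\{0,1,\dots\}$ is a connected component of
$\{l\le V<l+1\}$. Let $\nu_O$ be the uniform law on $O\times\{1\}$. There are
three \emph{moves} from a cell of level $l$. The move $\downarrow$ leads to the
nearest cell of level $(l-C_0-2)^+$. The moves $\uparrow_+$ and $\uparrow_-$ lead
to an adjacent cell of level $l+1$. These two differ only if $n=1$ and $l=0$, in
which case the subscript selects the sign of the new cell.

\begin{lm}\label{lm:minor}
There is $c_0\in(0,1/4)$ such that $\PP^w_z(Z(1)\in\cdot)\ge3c_0\nu_O$ for all $w$
and $z$, whenever a move leads from the cell of $x$ to $O$.
\end{lm}

We can therefore generate $Z$ from its initial segment and independent variables
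$\xi_j,U_j,U_j'$, $j\ge0$. The symbol $\xi_j$ equals each of the three moves with
probability $c_0$, and equals $*$ otherwise. The variables $U_j,U_j'$ are uniform
on $[0,1]$. For each cell fix a map $\zeta_O$ that carries the uniform law to
$\nu_O$. If $\xi_j$ is a move leading to $O$, set $Z(j+1)=\zeta_O(U_j)$. If
$\xi_j=*$, use $U_j$ to sample $Z(j+1)$ from the residual law. Then use $U'_j$ to
sample the path on $[j,j+1]$ from its conditional law given the endpoint. By
\eqref{steps},
\begin{equation}\label{local}
Z|_{[j,j+1]}\text{ is a fixed function of }
Z(j),\ X|_{[j-r,j+1-r]},\text{ and }(\xi_j,U_j,U'_j).
\end{equation}

A \emph{scheme} $\s$ is a finite family of disjoint intervals of integers, each
labeled with a move. Its total length is $|\s|$. Overwriting $\xi_j$ on each
interval by the label produces a path $Z^\s$. Its law is that of $Z$ conditioned
on an event of probability $c_0^{|\s|}$. Hence, for every measurable set $B$ of
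paths,
\begin{equation}\label{energy}
\PP(Z^\s\in B)\le c_0^{-|\s|}\,\PP(Z\in B).
\end{equation}

We next describe the limits of the rescaled paths $r^{-1}V(X^\s(r\,\cdot))$.

\begin{defn}
The \emph{depth} of a function $y:[0,\infty)\to[0,\infty)$ at time $t$ is
\[
D(t)=\min\{j\in\{0,1,\dots\}:t-j-1\ge0,\ y(t-j-1)>0\},\qquad\min\emptyset=\infty.
\]
A \emph{fluid path} is such a function, together with finitely many nondegenerate
compact intervals called \emph{pushes}, that satisfies the following rules.
\begin{enumerate}
\item[(F1)] $y$ is $C_0$-Lipschitz and has slope $1$ on each push.
\item[(F2)] Suppose $D\equiv j$ on an open interval $I$ that meets no push, and
$\lambda_j$ is defined and nonzero. Then $y(t)=(y(s)+\lambda_j(t-s))^+$ for $s\le t$
in $I$.
\end{enumerate}
\end{defn}

\begin{lm}\label{lm:fluid}
For each integer $K\geq1$ there is a property of $Z^\s$, called $K$-regularity,
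for which the following statements hold.
\begin{enumerate}
\item[(i)] There is $c_K>0$ such that, for large $r$ and every $\s$, the path
$Z^\s$ is $K$-regular with probability at least $1-e^{-c_Kr}$.
\item[(ii)] Take $K$-regular sample paths with delays $r_K$, where $K,r_K\to\infty$
and $V(X(0))/r_K$ is bounded. Suppose their schemes have a fixed number of
intervals, whose endpoints divided by $r_K$ converge. Suppose each interval with
a nondegenerate limit is labeled $\uparrow_+$. Then a subsequence of the rescaled
paths converges locally uniformly to a fluid path, whose pushes are these
nondegenerate limits.
\end{enumerate}
\end{lm}

In case (b), the zero function and all functions $y_*(\rho t)/\rho$ with
$\rho\in\{1,1+\tau,1+2\tau,\dots\}$ are fluid paths without pushes. The next two
subsections provide the means of selecting $y_*$.

\subsection{Coarsening of fluid paths}

Call a bounded open interval \emph{resolved} if, after finitely many points are
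removed, it splits into intervals on each of which $D$ is a constant $j$ with
$\lambda_j$ defined. In both cases of the theorem, a fluid path is piecewise
linear on every resolved interval. We have $D(t+1)=0$ if $y(t)>0$, and
$D(t+1)=D(t)+1$ if $y(t)=0$. In case (b), moreover, $y>0$ inside every interval of
depth $k$. Consequently, for a bounded open interval $I$,
\begin{equation}\label{res}
\text{if $y>0$ on $I$, or if $I$ is resolved, then $I+1$ is resolved.}
\end{equation}
In Lemmas \ref{lm:entry}--\ref{lm:invade} we assume case (b).

\begin{lm}\label{lm:entry}
Suppose a fluid path is positive on $(t_0-1,t_0)$, except at finitely many points,
and has no push after $t_0$. Then it agrees with a shift of $y_*$ from the time
$t_1=t_0+y(t_0)/|\lambda_0|$ on.
\end{lm}

\begin{proof}
We ignore finite sets of points. By (F2), $y$ has slope $\lambda_0$ from $t_0$
until it vanishes at $t_1$, so $y>0$ on $(t_1-1,t_1)$. By induction on $j\le k$,
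the depth is $j$ on $(t_1+j,t_1+j+1)$, and $y=0$ there if $j<k$. On
$[t_1+k,t_1+k+1]$ the path rises from $0$ to $\lambda_k$. Now repeat the argument
with $t_1+k+1$ in place of $t_0$.
\end{proof}

\begin{lm}\label{lm:coarsen}
Let a fluid path be given up to time $T$, and suppose $(T,T+1)$ is resolved. Each
finite family of later pushes determines a unique continuation. For every
$\eps>0$, some family of total length less than $\eps$ gives a continuation that
is eventually a shift of $y_*$.
\end{lm}

\begin{proof}
The first assertion follows from (F1), (F2), and \eqref{res}. Call a family
\emph{admissible} if its total length is less than $\eps$ and each push begins at
a time when $y>0$. The empty family is admissible. Suppose that no admissible
family has the required property.

\emph{Step 1: counting walls.} Fix an admissible family. After time $T$ the depth
is piecewise constant, and we ignore its values at isolated points. Call its
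jumps \emph{walls}. Call the components of the closure of $\{y>0\}$ \emph{bumps}.
By Lemma \ref{lm:entry}, all bumps are bounded and all sufficiently late bumps
are shorter than $1$. An interval of constant depth is a translate of part of a
bump. Hence consecutive late walls are less than $1$ apart.

A bump that starts after $T$ begins with a maximal interval of depth $k$, so it
contains at least two walls. Furthermore, $s+1$ is a wall exactly when $s$ is an
endpoint of a bump or a wall outside the bumps. For $t>T$ outside the bumps, let
$m(t)$ be the number of walls in $(t,t+1]$. For two such times $t<t'$,
\[
m(t')-m(t)=\sum_{\text{bumps }B\subset(t,t')}\big(2-\#\{\text{walls in }B\}\big)
\le0 .
\]
Thus $m(t)$ is eventually a constant $m$. Choose an admissible family for which
$m$ is smallest.

\emph{Step 2: a linear recursion.} List the late walls as $x_0<x_1<\cdots$, and
let $D_i$ be the depth on $(x_i,x_{i+1})$. Put
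\[
a_i=\lambda_k/|\lambda_{D_i}|\ \text{ if }D_{i-1}=k,\qquad a_i=0\ \text{ otherwise}.
\]
No two consecutive $a_i$ are positive. Each late bump contains exactly two walls
$x_{i-1},x_i$, where $D_{i-1}=k$, and ends at $x_i+a_i(x_i-x_{i-1})<x_{i+1}$. The
description of the walls in Step 1 gives
\begin{equation}\label{rec}
x_{i+m}=x_i+1+a_i(x_i-x_{i-1}),\qquad D_{i+m}\equiv D_i+1\pmod{k+1}.
\end{equation}
In particular $m\ge2$, because $x_{i+1}<x_i+1$.

Take a large $h$ with $a_h>0$, and add a very short push in the descending part of
the bump that contains $x_h$. The family remains admissible, and this bump still
ends before $x_{h+1}$. By minimality, the number of walls never drops below $m$.
The new walls $x_i'$ therefore carry the same depths $D_i$ and satisfy
\eqref{rec} for $i>h$. The differences $\Delta_i=x'_i-x_i$ have bounded
increments, and
\begin{equation}\label{kick}
\Delta_{h+1}=\dots=\Delta_{h+m-1}=0<\Delta_{h+m}.
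\end{equation}
If $i>h$ and $a_i>0$, then $a_{i-1}=0$ and $i-1>h$, so
$\Delta_{i-1}=\Delta_{i+m-1}$. Hence \eqref{rec} yields
\begin{equation}\label{harm}
\Delta_i=\frac{\Delta_{i+m}+a_i\Delta_{i+m-1}}{1+a_i},\qquad i>h .
\end{equation}

\emph{Step 3: a Liouville argument.} Equation \eqref{harm} says that $\Delta$ is
harmonic for a Markov chain with steps $m$ and $m-1$. The long step is always
possible. By the second relation in \eqref{rec}, the short step becomes possible
after at most $k$ long steps. All nonzero transition probabilities are bounded
below.

Let $B_N=\{N,\dots,N+m-1\}$, where $N>h$. Given two starting points in $B_N$, there
is thus a site that each reaches in $m(k+1)$ steps with probability at least
$c>0$, where $c$ does not depend on $N$. Put $N'=N+m+m^2(k+1)$. The chain cannot
jump over $B_{N'}$, so the two hitting distributions of $B_{N'}$ have a common
part of mass $c$. It follows that
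\[
\operatorname{osc}_{B_N}\Delta\le(1-c)\operatorname{osc}_{B_{N'}}\Delta .
\]
These oscillations are bounded, so iteration shows that they vanish. For $N=h+1$
this contradicts \eqref{kick}.
\end{proof}

\subsection{Spreading of one excursion}

Fix $S>0$ and $\eps\in(0,1)$. Let $\Sch_K$ be the set of schemes with at most $K$
intervals, all in $[Sr,Kr]$, and with $|\s|\le4\eps r$. It includes the empty
scheme. For fixed $K$, its cardinality is bounded by a polynomial in $r$. The
following statement is deterministic.

\begin{lm}\label{lm:invade}
For each $K$, take a delay $r_K$, with $r_K\to\infty$, and a realization of the
initial segment and the variables $\xi_j,U_j,U_j'$. Suppose that
\begin{enumerate}
\item[(i)] $Y^{r_K}(0)$ is bounded;
\item[(ii)] every $\lceil r_K/K\rceil$ consecutive indices in $[0,Kr_K]$ include
one with $\xi_j\ne*$;
\item[(iii)] $Z^\s$ is $K$-regular for every $\s\in\Sch_K$.
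\end{enumerate}
Then, along a subsequence, there are $\s_K\in\Sch_K$ whose rescaled paths converge
to a function that is eventually a shift of $y_*$.
\end{lm}

\begin{proof}
Write $r=r_K$. We build the schemes in finitely many stages. At each stage we add
intervals after all previous ones and pass to a subsequence by Lemma
\ref{lm:fluid}. This leaves the limit unchanged before the new intervals. Let $y$
be the limit for the unmodified paths $Z$. Let $\tilde Z$ denote the current
modified paths, and $\tilde y$ their limit. For an integer $N$, put
\[
A_N(y)=\{s\in(0,1):y(s+l)>0\text{ for some integer }0\le l<N\},\qquad
A=\bigcup_NA_N(y).
\]
In Steps 1 and 2 we use at most one push, of length $\eps$, to achieve
\begin{equation}\label{cover}
|A_N(\tilde y)|>1-\eps
\end{equation}
for some $N>S$, with all modifications before time $Nr$. Here $|\cdot|$ is
Lebesgue measure. If $|A|=1$, no modification is needed. Suppose then that
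$|A|<1$.

\emph{Step 1: planting and repairing.} Choose $\bar s\in(0,1)\setminus A$ and an
integer $N_0>S$ with $|A\setminus A_{N_0}(y)|<\eps$. Put $t_l=N_0+\bar s+l$, so
that $y(t_l)=0$ for every $l\ge0$. Insert the push $[t_0,t_0+\eps]$, and set
$s_{-1}=\eps$.

At stage $l\ge0$, let $s_l$ be the smallest $s\in[s_{l-1},1)$ such that
\[
y(t_l+s)=\tilde y(t_l+s)=0 .
\]
If there is none, stop. Otherwise, let $j_l$ be the first integer with
\[
j_l\ge r(t_l+s_l),\qquad j_l\ge j_{l-1}+r,\qquad \xi_{j_l-1}\ne*,
\]
where the second condition is omitted for $l=0$. By (ii),
$j_l=r(t_l+s_l)+o(r)$. Hence $Z(j_l)=\zeta_O(U_{j_l-1})$ for a cell $O$ of some
level $h=o(r)$.

Since $\tilde y$ is $C_0$-Lipschitz and vanishes at $t_l+s_l$, we can choose
integers $h'\ge1$, with $h'/r\to0$ slowly enough, such that the level of
$\tilde X(j_l-h-h')$ is at most $(C_0+1)h'$. Starting at that time, overwrite $h'$
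symbols by $\downarrow$, and the next $h$ symbols by the move $\uparrow_\pm$ that
points to $O$. The modified path descends to level $0$ and then arrives in $O$ at
time $j_l$. Its last step uses the same variable $U_{j_l-1}$ as $Z$, so
\[
\tilde Z(j_l)=Z(j_l).
\]
Only $o(r)$ symbols were changed, so this repair creates no push.

The two paths agree before $rt_0$. By \eqref{local}, the inequality
$j_l\ge j_{l-1}+r$, and induction on $l$, they agree on $[j_l,\,rt_{l+1}-l-1]$.
Thus each completed stage gives
\begin{equation}\label{shield}
\tilde y(t_{l+1})=y(t_{l+1})=0 .
\end{equation}

\emph{Step 2: the construction stops.} Suppose $\tilde y>0$ on $(t_l,t_l+\rho)$
with $\rho\le1$, and the stages up to $l+k+1$ are completed. By \eqref{shield}
and (F2), $\tilde y=0$ on $[t_{l+j},t_{l+j}+\rho]$ for $1\le j\le k$. On
$[t_{l+k+1},t_{l+k+1}+\rho]$ it rises to the height $\lambda_k\rho$. By (F1), it is
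then positive on
\[
\big(t_{l+k+1},\ t_{l+k+1}+(1+\lambda_k/C_0)\rho\big),
\]
and \eqref{shield} forces $(1+\lambda_k/C_0)\rho\le1$. Starting from $l=0$ and
$\rho=\eps$, this can be repeated only finitely many times. So the construction
stops at some stage $l$.

By the choice of $s_0,s_1,\dots$, for every $s\in(0,1)$ there is $l'\le l$ with
$y(t_{l'}+s)>0$ or $\tilde y(t_{l'}+s)>0$. Hence $A\cup A_N(\tilde y)$ has full
measure for $N=N_0+l+2$. Since $A_{N_0}(y)\subset A_N(\tilde y)$, we obtain
\eqref{cover}.

\emph{Step 3: completion.} By \eqref{res} and \eqref{cover}, finitely many
resolved intervals cover all of $(N,N+1)$ except a set of measure less than
$\eps$. Up to finitely many points, that set is a finite union of intervals. Make
these intervals pushes. Then $(N+1,N+2)$ is resolved, by \eqref{res}. Finally, add
the pushes supplied by Lemma \ref{lm:coarsen}. By the uniqueness in that lemma,
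the resulting limit is eventually a shift of $y_*$. The schemes have a bounded
number of intervals and total length at most $3\eps r+o(r)$, so they belong to
$\Sch_K$ for large $K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lm:inv}, there is $M$ such that
\begin{equation}\label{apriori}
\PP\{Y^r(0)>M\}\le e^{-r}.
\end{equation}
The process $Y^r$ has bounded drift and a diffusion coefficient of order
$r^{-1/2}$. Its laws are therefore tight in $C[0,\infty)$. Let $Y$ be any
subsequential limit. It is a stationary process.

\emph{Part (a).} Every neighborhood of a function in the support of $Y$ has
probability bounded below for $Y^r$, for large $r$ in the subsequence. By Lemma
\ref{lm:fluid}, such a function is a fluid path without pushes.

For a bounded open interval $I$, let $B_I$ be the event that $Y$ is positive on
$I$ and fails to be nonincreasing on $I$. On $B_I$, all the intervals $I+l$,
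$l\ge1$, are resolved. Since all exponents are negative, $Y$ is nonincreasing on
each of them. The events $B_I,B_{I+1},\dots$ are thus almost surely disjoint. They
are equally likely, so they are null.

Taking all $I$ with rational endpoints, we see that $Y$ is almost surely
nonincreasing. A stationary nonincreasing process is constant. A positive
constant violates (F2) with $j=0$, so $Y\equiv0$.

\emph{Part (b).} We may assume that $S\ge\tau+1$, and that $\delta$ is so small
that $y_*\ge2\delta$ on some closed unit interval. Put
$S'=S+(\lambda_k+\delta)/|\lambda_0|$ and
\[
E_l=\Big\{\min_s\max_{0\le t\le S}|Y^r(lS'+t)-y_*(t+s)|<\delta\Big\},
\qquad l=0,1,\dots
\]
We first claim that $\PP(E_0\setminus E_1)\le e^{-c_*r}$ for some $c_*>0$ and all
large $r$. Otherwise, by Lemma \ref{lm:fluid}(i), for each $K$ this event contains
a $K$-regular path with an arbitrarily large delay. A limit of these paths is a
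fluid path without pushes. It is at most $\lambda_k+\delta$ on $[0,S]$, and at
least $\delta$ on some unit interval in $[0,S]$. By Lemma \ref{lm:entry}, it is a
shift of $y_*$ after time $S'$. This contradicts the failure of $E_1$, and proves
the claim.

Stationarity now bounds the probability of the opposite transition:
\begin{equation}\label{flux}
\PP(E_l\setminus E_0)=\PP(E_0\setminus E_l)\le le^{-c_*r}.
\end{equation}
Choose $\eps\in(0,1)$ with $c_0^{-4\eps}\le e^{c_*/2}$. Let $\Omega_K$ be the event
that $Y^r(0)\le M$, that conditions (ii) and (iii) of Lemma \ref{lm:invade} hold,
and that
\begin{equation}\label{never}
Z^\s\notin E_l\setminus E_0\quad\text{for all }\s\in\Sch_K\text{ and }l\le K .
\end{equation}
There are polynomially many schemes in $\Sch_K$. By \eqref{energy},
\eqref{apriori}, \eqref{flux}, Lemma \ref{lm:fluid}(i), and the independence of
the symbols, there is $c_K'>0$ such that $\PP(\Omega_K^c)\le e^{-c_K'r}$ for
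large $r$.

Suppose \eqref{conc} fails for every $c>0$. Then for each $K$ the event
$\Omega_K\setminus E_0$ is nonempty for some arbitrarily large delay $r_K$. Apply
Lemma \ref{lm:invade} to points of these events. For some fixed $l$ and all large
$K$ in a subsequence, $Z^{\s_K}\in E_l$. The schemes leave $[0,Sr_K]$ untouched, so
$Z^{\s_K}\notin E_0$. This contradicts \eqref{never} and proves \eqref{conc}.

It follows that $Y=y_*(\cdot+\Theta)$ for a random $\Theta\in\R/\tau\mathbb Z$.
Stationarity forces $\Theta$ to be uniform. In one period, $y_*$ vanishes for a
time $k$ and otherwise crosses $[0,\lambda_k]$ linearly, once in each direction.
This gives the limiting marginal law.\qed

\section{Weak Stabilization Uniformly in the Delay}\label{sec:stab}

A regime-dependent linear feedback with bounded gain matrices preserves our
assumptions. Theorem \ref{thm:main} shows that a feedback which only achieves
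$\lambda_0<0$ may leave the state exponentially large in the delay. We now give a
sufficient condition for a uniform bound, and a class of systems for which it is
sharp. Define the worst exponent after one layer by
\[
\bar\lambda=\limsup_{T\to\infty}\frac1T\sup_{w,z}\E^w_zG_T(X).
\]

\begin{thm}\label{thm:unif}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, $\lambda_0<0$, and
$\bar\lambda<0$. Then there are $q,r_1>0$ such that
\begin{equation}\label{unif}
\sup_{r\ge r_1}\E_{\mu_r}|X(0)|^q<\infty .
\end{equation}
\end{thm}

\begin{proof}
Fix $T$ with $\sup_{w,z}\E^w_zG_T(X)\le-C_1-2$, and let $r\ge\max\{T,r_0\}$. Extend
the stationary solution to negative times, and put $V_l=V(X(lT))$ and
\[
M_l=V_{l+1}-\E[V_{l+1}\mid\F_{lT}],\qquad
M_l'=G_T(\theta_{lT-r}X)-\E[G_T(\theta_{lT-r}X)\mid\F_{lT-r}].
\]
Each sequence consists of martingale differences in its own filtration, with
conditional Gaussian tail bounds independent of $r$. By \eqref{steps} and
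\eqref{lin},
\[
V_{l+1}-V_l\le-2+M_l+M_l'\quad\text{if }|X(lT)|\ge R_T,
\]
and always $V_{l+1}-V_l\le C_0T+M_l$. Almost surely $|X(-lT)|<R_T$ for some
$l\ge0$. Otherwise the law of large numbers would give $V_{-l}\to\infty$ with
positive probability, contrary to stationarity. Summing from the most recent such
time gives
\[
V_0\le C+\sup_{l\ge0}\sum_{j=1}^l(M_{-j}-1)+\sup_{l\ge0}\sum_{j=1}^l(M'_{-j}-1).
\]
For small $q$ we have $\E\exp\{2q\sum_{j=1}^l(M_{-j}-1)\}\le e^{-ql}$, and likewise
for $M'$. Summing over $l$ and applying the Cauchy--Schwarz inequality bounds
$\E e^{qV_0}$ independently of $r$.
\end{proof}

\begin{thm}\label{thm:mono}
Let $n=1$, let Assumptions \ref{a1}--\ref{a3} hold, and let $\lambda_0<0$. Suppose
also that
\begin{enumerate}
\item[(i)] $b(\cdot,i)$ is odd, $b(x,i)$ is nondecreasing in $i$ for $x\ge0$, and
$|\sigma(x,i)|$ depends only on $|x|$;
\item[(ii)] $\sum_{j\ge l}q_{ij}(x)\le\sum_{j\ge l}q_{i'j}(x')$ whenever
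$|x|\ge|x'|$, $i\le i'$, and $l\notin(i,i']$.
\end{enumerate}
Then $\bar\lambda=\lambda_1$. Consequently, \eqref{unif} holds if $\lambda_1<0$, and
Theorem \ref{thm:main}(b) holds with $k=1$ if $\lambda_1>0$.
\end{thm}

For two regimes, condition (ii) says that $q_{12}$ is nonincreasing and $q_{21}$
is nondecreasing in $|x|$.

\begin{proof}
Take $\Lambda\ge2\sup_x\|Q(x)\|$. By (ii), row $i$ of the stochastic matrix
$I+Q(x)/\Lambda$ is stochastically smaller than row $i'$ of $I+Q(x')/\Lambda$ when
$|x|\ge|x'|$ and $i\le i'$. Using one Poisson clock of rate $\Lambda$, we can
couple chains with inputs $|w|\ge|w'|$ and initial states $i\le i'$ so that
$\alpha\le\alpha'$ at all times. Now
\begin{equation}\label{scalarG}
G_T(w)=\E^w_{(e_1,1)}\int_0^Tg(\alpha(t))\,dt,\qquad
g(i)=b(i)-\frac12\sum_l\sigma_l(i)^2,
\end{equation}
and $g$ is nondecreasing by (i). So $G_T$ is nonincreasing in $|w|$.

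By Tanaka's formula, given $\alpha$, the process $|X|$ solves a one-dimensional
equation reflected at $0$. Its drift is $b(\cdot,\alpha)$, and its Lipschitz
diffusion coefficient does not depend on $\alpha$. Solve two such equations with
the same Brownian motion, ordered regimes, and ordered initial values. The
solutions stay ordered, by It\^o's formula and Gronwall's inequality applied to
the squared positive part of their difference. Therefore
\[
\sup_{w,z}\E^w_zG_T(X)=\E^\infty_{(0,1)}G_T(X).
\]
By \eqref{add}, \eqref{lam}, and the convergence to $\pi_1$ in Lemma
\ref{lm:resp}(i), the right side is $\lambda_1T+o(T)$.
\end{proof}

\section{Examples}\label{sec:ex}

In both examples $n=1$ and $q_{ij}(x)=p_j(x)$ for $j\ne i$, where $(p_j(x))$ is a
probability vector. Then $\frac d{dt}\PP^w_z(\alpha(t)=j)=p_j(w(t))-\PP^w_z(\alpha(t)=j)$.
Formula \eqref{scalarG}, which holds for every scalar system, gives
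\begin{equation}\label{resample}
\lambda(\pi)=\sum_jg(j)\int p_j(w(0))\,\pi(dw).
\end{equation}

\begin{exm}
We return to Example \ref{ex:onoff}, which satisfies the hypotheses of Theorem
\ref{thm:mono}. Here $g(1)=-u$, $g(2)=v$, and $\lambda_0=-u$. Under $Q(\infty)$ the
chain is absorbed in regime $1$. So the marginal density of $\pi_1$ is
proportional to $(1+x^2)^{-u-1/2}$, and the mean of $p_2$ under it is $u/(2u+1)$.
By \eqref{resample},
\[
\lambda_1=\frac{u(v-u-1)}{2u+1}.
\]
If $v<u+1$, some moment of the stationary state is bounded uniformly in large
delays. If $v>u+1$, the state oscillates with amplitude $e^{(\lambda_1+o(1))r}$,
and it is exponentially large for more than half of the time.
\end{exm}

\begin{exm}\label{ex:k}
Every $k\ge1$ occurs in Theorem \ref{thm:main}(b). Let $\M=\{1,\dots,k+1\}$,
$\eta\in(0,1)$, and $\sigma(x,i)=\eta(x,1)$. For $1\le j\le k$, put
\[
b(x,j)=j-x,\qquad p_{j+1}(x)=(1-\eta)(1-2|x-j|)^+ .
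\]
Let $b(x,k+1)=x$ and $p_1=1-\sum_{j\ge2}p_j\ge\eta$. By \eqref{resample},
\[
\lambda(\pi)=-1-\frac{\eta^2}2+2\int p_{k+1}(w(0))\,\pi(dw).
\]
We show by induction that $\int p_{j}(w(0))\,\pi_{j-1}(dw)\to1$ as $\eta\to0$, for
$1\le j\le k+1$. This is clear for $j=1$. If it holds for some $j\le k$, then
$\lambda_{j-1}\to-1$, so $\pi_j$ is defined for small $\eta$. In the stationary
system with input law $\pi_{j-1}$, we have $\PP(\alpha(0)\ne j)\to0$. The process
$\ln(1+(X-j)^2)$ is stationary and has bounded coefficients, so its drift has mean
zero. This gives
\[
\E\frac{(X(0)-j)^2}{1+(X(0)-j)^2}\le C\big(\eta^2+\PP(\alpha(0)\ne j)\big)\to0 .
\]
Hence $X(0)\to j$ in probability, which completes the induction. Thus
$\lambda_0,\dots,\lambda_{k-1}\to-1$ and $\lambda_k\to1$ as $\eta\to0$.
\end{exm}

\section{Final Remarks}\label{sec:rem}

Under our assumptions, a negative exponent at infinity produces an invariant
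measure. Whether that measure lives at exponentially large distances is decided
by the whole cascade, provided no cascade exponent is zero. Three questions
remain open.
\begin{itemize}
\item When $\lambda_k=0$, the terms of order $o(|x|)$ may decide whether the
cascade continues.
\item In case (a) of Theorem \ref{thm:main}, we have proved tightness only under
the additional condition $\bar\lambda<0$.
\item The repair in Lemma \ref{lm:invade} uses the fact that the rates read the
past at a single time. Several delays, or a distributed delay, would require a
different argument.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Preliminary Results}

We use three standard facts.

\medskip\noindent
(P1) The processes $V(X(t))$ and $\ln|\bar X(t)|$ have bounded drift and diffusion
coefficients. Their oscillations on $[0,T]$ therefore have Gaussian tail bounds,
uniformly in the initial state and in the path of $\alpha$. In particular, for
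$\Xi=V(X(T))-V(x)$ and $|p|\le1$,
\[
\ln\E^w_ze^{p\Xi}\le p\,\E^w_z\Xi+C_Tp^2 .
\]
An estimate of this kind is used in the same way in \cite{NY3}. Also,
$e^{pV(X(t))-Ct}$ is a supermartingale for a suitable $C$.

\medskip\noindent
(P2) Coupling the regimes until they first differ shows that, on $[0,T]$,
\[
\|\PP^w_z-\PP^{w'}_z\|\le\int_0^T\|Q(w(t))-Q(w'(t))\|\,dt .
\]
Hence, for a functional $F$ of the path on $[0,T]$ with uniformly bounded second
moments, the functions $w\mapsto\E^w_zF$ are continuous, uniformly in $z$. In
particular $G_T$, $\underline G_L$, and $\beta_{H,L}$ are bounded and continuous.

\medskip\noindent
(P3) Let $B\subset\R^n$ be open, bounded, and connected, and let $B'\subset B$ be
compact. Consider a diffusion whose coefficients on $B$ are bounded by $C$ and
$C$-Lipschitz, and whose diffusion matrix there is at least $C^{-1}I$. The
transition density of this diffusion killed on leaving $B$ is at least
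$c(B,B',C)>0$ on $[1/2,1]\times B'\times B'$. This follows from the local Gaussian
lower bound of \cite{Ar} by chaining, since the generator can be written in
divergence form with bounded coefficients.

\subsection{Proofs of Lemmas}

We begin with Lemma \ref{lm:minor}, which is used in the other proofs.

\begin{proof}[Proof of Lemma \ref{lm:minor}]
By (P1), there is $s\in(0,1/2)$ such that, given $\alpha$, we have
$|V(X(t))-V(x)|\le1$ on $[0,s]$ with probability at least $1/2$. By Assumptions
\ref{a2} and \ref{a3}, the probability that $\alpha=1$ throughout $[s,1]$ is
bounded below, uniformly in $w$ and $i$.

Let $l$ be the level of $x$. For large $l$, multiply space by $e^{-l}$. The
possible values of $X(s)$ on the above event, and the target cell, then lie in
$\{e^{-C_0-3}\le|x|\le e^2\}$, and in one component of it if $n=1$. On a fixed
neighborhood of this set, the rescaled coefficients of regime $1$ satisfy the
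hypotheses of (P3) uniformly in $l$. Apply (P3) on the time interval $[s,1]$. For
the finitely many remaining levels, apply it in one large ball.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:G}]
The first assertion follows from (P1) and (P2). The preceding proof also applies
to $\bar X$ with $|x|=1$. It shows that the Markov process formed by the line
$\R\bar X(t)$ and the regime $\alpha(t)$ satisfies Doeblin's condition at time
$1$, uniformly in $w$. The drift of $\ln|\bar X|$ is a bounded function of this
process. Hence
\[
\big|\E^w_z\ln(|\bar X(T)|/|x|)-G_T(w)\big|\le C
\quad\text{for all }w,\ T,\ i,\text{ and }x\ne0 .
\]
The Markov property gives \eqref{add}.

By Assumption \ref{a1} and Gronwall's inequality,
$\E^w_z|X(T)-\bar X(T)|^2=o(|x|^2)$ as $|x|\to\infty$, uniformly in $w$ and $i$.
Together with (P1), this shows that $V(X(T))-V(x)-\ln(|\bar X(T)|/|x|)$ tends to
$0$ in $L^1$, with the same uniformity. This proves \eqref{lin}.
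\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:resp}]
We combine a drift condition with minorization, as is usual for Markov chains in
a random environment; compare \cite{LR}. Extend $\pi$ to two-sided paths, and
write $\lambda=\lambda(\pi)$. Choose an integer $T$ with $T|\lambda|>2C_1+1$. Let
$p$ be small and of sign opposite to $\lambda$, and put $\Phi=e^{pV}$. By (P1) and
\eqref{lin},
\begin{equation}\label{drift}
\E^w_z\Phi(X(T))\le\gamma(w)\Phi(x)\quad\text{for }|x|\ge R_T,\qquad
\gamma=e^{pG_T+|p|(C_1+1)} .
\end{equation}
By \eqref{lam}, $\int\ln\gamma\,d\pi<0$. Hence
$\Gamma_l=\prod_{j=0}^{l-1}\gamma(\theta_{jT}w)$ tends to $0$ almost surely.

(i) Here $p>0$, and \eqref{drift} holds for all $x$ once a constant is added on
the right. Iteration gives
\begin{equation}\label{iter}
\E^w_z\Phi(X(lT))\le\Gamma_l\Phi(x)+\Psi(\theta_{lT}w),\qquad
\Psi(w)=C\sum_{l\ge0}\prod_{j=1}^l\gamma(\theta_{-jT}w)<\infty\ \text{ a.s.}
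\end{equation}
Choose $C_3$ with $\pi(\Psi\le C_3)>0$. For almost every $w$, we have
$\Psi(\theta_{lT}w)\le C_3$ infinitely often. Fix such a $w$, and consider any
family of initial laws with bounded $\Phi$-moments. At some common time, all the
evolved laws have $\Phi$-moment at most $C_3+1$, so they give mass at least $1/2$
to a fixed ball. By Lemma \ref{lm:minor}, a fixed multiple of $T$ later they all
dominate $c\nu_{O_0}$. Here $O_0$ is the cell of level $0$, and $c$ depends only on
$C_3$ and the fixed data. Remove this common part and normalize. The remaining
laws again have bounded $\Phi$-moments, so the argument can be repeated. Thus
$\beta_{H,L}(w)\to0$, and bounded convergence gives the first assertion.

Let $\chi^w_L$ be the law of $Z(0)$ for the system with input $w$, started from
$z$ at time $-L$. For $L'>L$ and $H\ge V(x)$,
\[
\int\|\chi^w_{L'}-\chi^w_L\|\,\pi(dw)\le\int\beta_{H,L}\,d\pi
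+\sup_{t\ge0}\int\PP^w_z\{V(X(t))>H\}\,\pi(dw).
\]
The last term tends to $0$ as $H\to\infty$, by \eqref{iter} and (P1). So $\chi^w_L$
converges in mean total variation to a law $\chi^w$, which does not depend on $z$.
The evolution over time $t$ carries $\chi^w$ to $\chi^{\theta_tw}$. Hence $(w,Z)$ is
stationary under $\pi(dw)\PP^w_{\chi^w}$, and the law $\RR\pi$ of $X$ under this
measure is the required limit.

To prove mixing, let $f,f'$ be bounded functionals of $X$, with $f$ depending on a
bounded time interval. Put $\bar f(w)=\E^w_{\chi^w}f$, and define $\bar f'$
likewise. The first assertion, applied from the end of that time interval, gives
\[
\E^w_{\chi^w}[f(X)f'(\theta_LX)]-\bar f(w)\bar f'(\theta_Lw)\to0
\quad\text{in }L^1(\pi).
\]
Since $\pi$ is mixing, so is $\RR\pi$.

(ii) Here $p<0$. Call $l$ a \emph{visit} if $|X(lT)|<R_T$, and put
$\Gamma^*=\sup_{l\ge0}\Gamma_l<\infty$. By \eqref{drift}, $\Phi(X(lT))/\Gamma_l$ is a
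supermartingale until the first visit. The probability that a visit ever occurs
is therefore at most $C_4\Gamma^*(w)\Phi(x)$, for a constant $C_4$.

Given an integer $N$, call $l$ \emph{good} if
$C_4\Gamma^*(\theta_{(l+N)T}w)e^{pNT}\le1/2$. From any state at time $lT$, Lemma
\ref{lm:minor} gives $V(X((l+N)T))\ge NT$ with probability at least $c_0^{NT}$. So
after a good visit, with probability at least $c_0^{NT}/2$ there is no visit from
$l+N$ on. The expected number of good visits is thus bounded uniformly in $z$. By
the ergodic theorem, the density of indices that are not good tends to $0$ as
$N\to\infty$. Hence, for almost every $w$, the expected number of visits before
$l$ is $o(l)$, uniformly in $z$. By \eqref{lin},
\[
\underline G_{lT}(w)\ge\sum_{j=0}^{l-1}\big(G_T(\theta_{jT}w)-C_1\big)-o(l).
\]
So $\liminf_l\underline G_{lT}/l\ge T\lambda-2C_1>0$ almost surely. Since
$\underline G_{lT}/l\ge-C_0T$, Fatou's lemma completes the proof.
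\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:inv}]
Apply \eqref{drift} with $\pi=\pi_0$. By the continuity of $\gamma$, there are
$\rho<1$ and $R$ such that $\E^w_z\Phi(X(T))\le\rho\Phi(x)$ whenever $|x|>R$ and
$|w|>R$ on $[0,T]$. Let $r\ge T$ and $t\ge r$. Then
\[
\E\Phi(X(t+T))\le\rho\,\E\Phi(X(t))
+\E\Big[\Phi(X(t+T));\ \min_{[t-r,t]}|X|\le R\Big]
\le\rho\,\E\Phi(X(t))+e^{Cr}.
\]
The last step applies the supermartingale in (P1) from the first time after $t-r$
at which $|X|\le R$. Hence $\E\Phi(X(t))\le e^{C_2r}$ for all large $t$, uniformly
over initial laws with $\E\Phi(X(0))$ bounded.

For initial segments with $X(0)$ in a fixed ball, Lemma \ref{lm:minor} shows that
the law of $Z(l)$ dominates a multiple of $\nu_{O_0}$ at some fixed time $l$. From
regime $1$, the chain makes no jump during $[l,l+r]$ with probability at least
$e^{-Cr}$, whatever the input. So the laws of $(X_{l+r},\alpha(l+r))$ have a common
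component.

Removing common parts as in the proof of Lemma \ref{lm:resp}(i), we find that laws
with bounded $\Phi$-moments merge in total variation, uniformly. Apply this to the
family of laws at all times $s\ge0$ from one initial state. The transition
probabilities are then Cauchy in total variation, and their limit $\mu_r$ does not
depend on the initial state. It is the unique invariant probability measure, and
it inherits the moment bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:fluid}]
\emph{Step 1: definition and part (i).} For integers $H\ge1$, define $\psi_H$ by
$\psi_H(0)=0$ and $\psi_H'(v)=\min\{1,(v/H-1)^+\}$. Let $\mathcal D$ be a countable
convergence-determining family of continuous functions $f:\W\to[-1,1]$, each
depending on a bounded time interval. Enumerate as $F_1,F_2,\dots$ the functionals
\[
V(X(T))-V(X(0)),\qquad \psi_H(V(X(T)))-\psi_H(V(X(0))),\qquad f(\theta_TX),
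\]
where $T,H\geq1$ are integers and $f\in\mathcal D$. Each such $F$ depends only on
$[0,T_F]$, for some integer $T_F$.

Drop the superscript $\s$, and put $w_j=\theta_{j-r}X$. Call the path
\emph{$K$-regular} if it has the following two properties. First, $V(X)$
oscillates by at most $r/K$ on each interval $[j,j+1]$ with integer $0\le j\le Kr$.
Second,
\begin{equation}\label{reg}
\Big|\sum_{j=j_1}^{j_2}\big(F(\theta_jX)-\E^{w_j}_{Z(j)}F\big)\Big|\le\frac rK
\end{equation}
whenever $F\in\{F_1,\dots,F_K\}$, $0\le j_1\le j_2\le Kr$, and no index in
$[j_1,j_2+T_F)$ is overwritten.

The oscillations have Gaussian tails by (P1). An overwritten step multiplies the
conditional tail bound by at most $1/c_0$. For $r\ge T_F$, the terms of
\eqref{reg} in one residue class modulo $T_F$ are martingale differences with
uniform conditional Gaussian tail bounds. Azuma's inequality and a union bound
over polynomially many choices prove (i).

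\emph{Step 2: compactness and (F1).} Use \eqref{reg} with $F=V(X(1))-V(X(0))$,
whose conditional mean is at most $C_0$ in absolute value. An overwritten step
changes the level by a bounded amount, and by exactly $1$ if its label is
$\uparrow_+$. Together with the oscillation bound, this gives a subsequential
limit $y$ that satisfies (F1).

\emph{Step 3: reduction of (F2) to one layer.} Say that the paths have
\emph{statistics} $\pi$ on an open interval $I$ if, for every $s<t$ in $I$, the
empirical measure of $\theta_jX$ over the integers $j\in[rs,rt]$ converges weakly
to $\pi$. Suppose $\pi$ is stationary. Since $(s,w)\mapsto\theta_sw$ is continuous,
the limit is unchanged if all $j$ are shifted by a common number in $[0,1]$ that
depends on $K$. So statistics $\pi$ on $I-1$ mean that the inputs $w_j$ over $I$
have limiting empirical law $\pi$, even if $r$ is not an integer.

If $y>0$ on an interval, the statistics there are $\pi_0$. If $y=0$ on an open
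interval, that interval meets no push. Thus (F2) follows by induction from the
following two claims. Suppose the statistics on $I-1$ are a stationary mixing law
$\pi$, that $\lambda=\lambda(\pi)\ne0$, and that $I$ meets no push. Then
\begin{enumerate}
\item[(A)] $y(t)=(y(s)+\lambda(t-s))^+$ for $s\le t$ in $I$;
\item[(B)] if $\lambda<0$ and $y=0$ on $I$, the statistics on $I$ are $\RR\pi$.
\end{enumerate}
Both conclusions extend across finitely many points. We may therefore assume that
$I$ contains no limit of a degenerate overwritten interval. Fix $s<t$ in $I$. All
averages below are over the integers $j\in[rs,rt]$.

\emph{Step 4: proof of (A).} The average of $V(X(j+T))-V(X(j))$ tends to
$T(y(t)-y(s))/(t-s)$. If $y>0$ on $[s,t]$, then \eqref{reg}, \eqref{lin}, and
\eqref{lam} show that this limit is within $2C_1$ of $T\lambda$. Letting
$T\to\infty$, we see that $y$ has slope $\lambda$ wherever it is positive in $I$.
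This proves (A) for $\lambda<0$.

If $\lambda>0$, take $T=L$ from Lemma \ref{lm:resp}(ii). For all $s<t$ in $I$, the
same limit is at least $\int\underline G_L\,d\pi>0$. So $y$ is strictly increasing
on $I$, hence positive there, and (A) follows.

\emph{Step 5: proof of (B).} Let $\eta_H$ be the upper limit of the proportion of
indices with $V(X(j))>2H$. Take $F=\psi_H(V(X(T)))-\psi_H(V(X(0)))$. Its average
tends to $0$, because the sum telescopes and $y=0$. For $H$ large in terms of $T$,
Taylor's formula and \eqref{lin} give
\[
\E^w_zF\le\psi_H'(V(x))\,(G_T(w)+C_1)+\frac{C_T}H
\le\lambda T\psi_H'(V(x))+|G_T(w)+C_1-\lambda T|+\frac{C_T}H .
\]
By \eqref{reg},
\[
|\lambda|\,\eta_H\le\int\Big|\frac{G_T+C_1}T-\lambda\Big|\,d\pi+\frac{C_T}{TH}.
\]
Letting $H\to\infty$ and then $T\to\infty$ shows that $\eta_H\to0$.

Let $f\in\mathcal D$ and $z_0=(0,1)$. For a fixed integer $L$, \eqref{reg} shows
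that the averages of $f(\theta_jX)$ and of $\E^{w_j}_{Z(j)}f(\theta_LX)$ differ by
$o(1)$. If $V(X(j))\le2H$, replacing $Z(j)$ by $z_0$ changes the last expectation
by at most $2\beta_{2H,L}(w_j)$. By (P2), every limit point of the average of
$f(\theta_jX)$ is therefore within $2\eta_H+2\int\beta_{2H,L}\,d\pi$ of
\[
\int\E^w_{z_0}f(\theta_LX)\,\pi(dw).
\]
Let $L\to\infty$ and then $H\to\infty$. By Lemma \ref{lm:resp}(i), the average
converges to $\int f\,d(\RR\pi)$. This proves (B).
\end{proof}

\end{document}
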